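# A Short Convergence Proof for Parallel Sampling with Higher-Order Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahajan, Zhang, Liang and Liu (2025) introduced a parallel sampler that combines Langevin dynamics of order $K$, blockwise Lagrange interpolation and Picard iteration. Their main theorem concerns strongly convex potentials with bounded higher derivatives. It states that $\widetilde O(\sqrt d\,\varepsilon^{-1/(K-1)})$ processors and $O(\log^2(d/\varepsilon^2))$ sequential rounds give Wasserstein error $\varepsilon$.

We give a short, self-contained proof. On each step, we compare all Picard iterates with one path: the stationary diffusion, translated by the current error. This removes the need for Picard fixed points and for tail or moment estimates on the numerical solution. We prove contraction of the diffusion directly, by passing to partial sums of the coordinates. The proof covers every friction $\gamma>\sqrt L$, where $L$ is the smoothness constant, and removes the logarithmic factor from the processor count.

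## 1 Introduction

Many computations in statistics and machine learning require samples from a density

$$p^*(x)\propto \exp(-U(x)),\qquad x\in\mathbb R^d,$$

with $U$ smooth and strongly convex. Discretized Langevin diffusions produce such samples, but through a long sequence of small steps. Picard iteration shortens that sequence by updating a whole time grid at once, with one processor per grid point.

Mahajan et al. (2025) reduce the size of the grid. They use dynamics of order $K$, whose position has $K-1$ time derivatives, so the force is well approximated by piecewise polynomials. Their analysis measures the interpolation error along the fixed point of the discretized Picard operator. The law of this path is unknown, and its equation contains its own interpolant. Controlling it takes Brownian tail bounds, a separate stability analysis of the algorithm, and estimates for derivatives of interpolating polynomials. This leads to the question studied here:

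> *Can the same guarantee be obtained by estimating derivatives and moments of the stationary diffusion alone?*

It can, and the proof has three parts.

- **Contraction.** In partial-sum coordinates, contraction at every order reduces to the calculation for $K=2$ plus a small correction.
- **One recursion.** Comparison with a translated stationary path controls stability, interpolation error and Picard error together.
- **Interpolation at equilibrium.** The derivative bounds on $U$ are uniform in space, so the translation does not affect the interpolation bound. Only moments of the invariant law are needed.

**Table 1.** The two analyses of the same algorithm under higher-order smoothness.

| | Mahajan et al. (2025) | This paper |
|---|---|---|
| Contraction of the diffusion | from Monmarché (2023) | proved directly |
| Picard fixed points | constructed | not used |
| Tails and high moments of the algorithm | estimated | not used |
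| Derivatives of interpolants | estimated | not used |
| Friction | $\gamma>\gamma_0\ge 2(K-1)\sqrt L$ | $\gamma>\sqrt L$ |
| Number of blocks | $\widetilde O(\sqrt d\,\varepsilon^{-1/(K-1)})$ | $O(\sqrt d\,\varepsilon^{-1/(K-1)})$ |

### 1.1 Related work

The algorithm and the rates in Theorems 1 and 2 are due to Mahajan et al. (2025), whose proof is the only earlier one we know. We reuse two of their elementary arguments and prove both again. One is an induction with Faà di Bruno's formula, which we apply to the exact diffusion. The other is an eigenvector argument for a tridiagonal matrix. Sequential higher-order samplers were studied by Mou et al. (2021) and Dang et al. (2025).

Evaluating the discretization error at stationarity is a known technique, used for example by Durmus and Moulines (2019) and Dalalyan and Riou-Durand (2020). Sanz-Serna and Zygalakis (2021) develop it into a general framework for integrators that are themselves contractive. Translating the stationary path lets us use it without proving that the integrator contracts. Picard-based samplers appear in Lee et al. (2018), Shen and Lee (2019), Anari et al. (2024) and Chen et al. (2026). For a different flow, Picard iterates are compared with a stationary path in arXiv:2612.37448, Appendix C.5.

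Monmarché (2023) proved contraction at every order for sufficiently high friction. For $K=2$, our coordinates and the threshold $\gamma>\sqrt L$ are those of Dalalyan and Riou-Durand (2020). Our first coordinate is conserved when the force vanishes, and Wang et al. (2026) use such a coordinate for $K=3$. Adding a small correction to a partly dissipated quadratic form is the usual device of hypocoercivity (Villani, 2009).

### 1.2 Organization

Section 2 fixes the assumptions, and Section 3 recalls the dynamics and the algorithm. Section 4 states the results and outlines the argument. Section 5 discusses its scope. Complete proofs are in the appendix.

## 2 Preliminaries

**Assumptions on $U$.** Two conditions are in force throughout.

**Assumption 1 (Strong convexity and smoothness).** $U$ is twice differentiable, and $mI_d\preceq\nabla^2U\preceq LI_d$ for some $0<m\le L$.

**Assumption 2 (Centered potential).** $\nabla U(0)=0$.

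**Convergence metrics and notations.** We fix $K\ge2$ and put $q:=K-1$. The Euclidean norm is $|\cdot|$ and the operator norm is $|\cdot|_{\rm op}$. For $S\succ0$, let $\langle u,v\rangle_S=u^\top Sv$ and $|v|_S^2=\langle v,v\rangle_S$. Double bars denote root mean squares of random vectors:

$$\|Z\|=(\mathbb E|Z|^2)^{1/2},\qquad \|Z\|_S=(\mathbb E|Z|_S^2)^{1/2}.$$

The distance $W_2(\mu,\mu')$ is the infimum of $\|Z-Z'\|$ over all couplings with $Z\sim\mu$ and $Z'\sim\mu'$.

The constant $C$ may change from line to line. It depends only on $K,m,L$, the friction $\gamma$, and the bounds in Assumption 3 or 4 below. It never depends on $d,r,h,M,N,\nu$ or $\varepsilon$.

## 3 Higher-order Langevin dynamics and its discretization

Write $x=(x_1,\dots,x_K)\in(\mathbb R^d)^K$, with the convention $x_{K+1}:=-x_K$. Define the drift $b$ by

$$b_1(x)=x_2,\qquad b_2(x)=-\nabla U(x_1)+\gamma x_3,\qquad b_i(x)=\gamma(x_{i+1}-x_{i-1})\quad(3\le i\le K).\tag{1}$$

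The dynamics of order $K$ are

$$dX(t)=b(X(t))\,dt+\sigma\,dB_t,\qquad \sigma z:=(0,\dots,0,\sqrt{2\gamma}\,z),\tag{2}$$

where $B$ is a standard Brownian motion in $\mathbb R^d$. The drift is globally Lipschitz, so (2) has a unique strong solution.

Let $H(x)=U(x_1)+\frac12\sum_{i=2}^K|x_i|^2$. Then $b=-(D+Q)\nabla H$, where $D=\frac12\sigma\sigma^\top$ and $Q$ is constant and skew-symmetric. We use the standard fact that a diffusion of this form leaves $\pi\propto e^{-H}$ invariant (Ma et al., 2015). The first marginal of $\pi$ is $p^*$.

From now on, $X$ is the **stationary** solution: $X(0)\sim\pi$ is independent of $B$, and so $X(t)\sim\pi$ for every $t$.

### 3.1 Discretization

Split the drift as $b(x)=Ax+g(x)$, where $g(x)=(0,-\nabla U(x_1),0,\dots,0)$ and $A$ is a constant matrix.

Given a step size $h$ and an integer $M\ge1$, cut time into blocks $[i\Delta,(i+1)\Delta)$ of length $\Delta=h/M$. Each block has $q$ equispaced nodes, including both endpoints. When $q=1$, the only node is the left endpoint. For a path $F$, let $\mathcal I[F]$ be, on each block, the polynomial of degree less than $q$ that agrees with $F$ at the nodes.

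Let $\ell_1,\dots,\ell_q$ be the corresponding Lagrange basis on $[0,1]$. The number $\Gamma=\sup_{[0,1]}\sum_j|\ell_j|\ge1$ depends only on $K$. For a random path $F$, the triangle inequality gives

$$\|\mathcal I[F](t)\|\le\Gamma\max_\tau\|F(\tau)\|,\tag{3}$$

where $\tau$ runs over the nodes of the block containing $t$. The same bound holds for $\|\cdot\|_S$.

**Algorithm 1 (Mahajan et al., 2025).** Start from $\widehat X(0)=0$. For $n=0,\dots,N-1$:

1. Set $\widehat X^{[0]}(t)=\widehat X(nh)$ for $t\in[0,h]$.
2. For $k=1,\dots,\nu$, set
$$\widehat X^{[k]}(t)=e^{tA}\widehat X(nh)+\int_0^te^{(t-\tau)A}\,\mathcal I[g(\widehat X^{[k-1]})](\tau)\,d\tau+\int_0^te^{(t-\tau)A}\sigma\,dB_{nh+\tau}.\tag{4}$$
3. Set $\widehat X((n+1)h)=\widehat X^{[\nu]}(h)$.

Let $\hat\pi^{(N)}$ be the law of $\widehat X(Nh)$. An implementation evaluates (4) only at the nodes and at $t=h$. There the first integral is a weighted sum of gradients and the second is a Gaussian vector. The algorithm uses $N\nu$ sequential gradient rounds and $O(Md)$ memory.

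By variation of constants, (4) is equivalent to

$$\widehat X^{[k]}(t)=\widehat X(nh)+\int_0^t\Big(A\widehat X^{[k]}+\mathcal I[g(\widehat X^{[k-1]})]\Big)d\tau+\sigma(B_{nh+t}-B_{nh}).\tag{5}$$

## 4 Main results

We give the results here in asymptotic form. Theorem 4 in Appendix B is the quantitative version.

**Assumption 3 (Higher-order smoothness).** $\nabla U$ is $K-1$ times differentiable, and

$$|D^j\nabla U(x)[v_1,\dots,v_j]|\le L_j\,|v_1|\cdots|v_j|$$

for $1\le j\le K-1$ and all $x,v_1,\dots,v_j\in\mathbb R^d$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $K\ge2$, $\gamma>\sqrt L$ and $\varepsilon\in(0,1)$. Algorithm 1 achieves $W_2^2(\hat\pi^{(N)},\pi)\le\varepsilon^2$ with*

$$h=\Theta(1),\qquad \nu=\Theta(\log M),\qquad M=\Theta\big(\sqrt d\,\varepsilon^{-\frac1{K-1}}\big),\qquad N=\Theta\big(\log(2d/\varepsilon^2)\big).$$

*Remark 1.* This contains Theorem 1 of Mahajan et al. (2025), with the same algorithm and the same assumptions on $U$. In both results $h$ is a sufficiently small constant. Their formal statement requires $\gamma>\gamma_0$, and Lemma 8 shows that $\gamma_0\ge2(K-1)\sqrt L$. Every friction they allow is therefore covered.

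Their second result concerns potentials whose nonlinear part depends on few directions.

**Assumption 4 (Ridge-separable potential).** $U(x)=\sum_{k=1}^r\phi_k(\theta_k^\top x)+\frac\eta2|x|^2$, where the $\theta_k$ are unit vectors. The matrix $\Theta$ with rows $\theta_k^\top$ satisfies $|\Theta|_{\rm op}^2\le\Lambda_\Theta$. Each $\phi_k$ is $K$ times differentiable, with $|\phi_k^{(j)}|\le L_\phi$ for $3\le j\le K$.

**Theorem 2.** *With Assumption 4 in place of Assumption 3, Theorem 1 holds with*

$$M=\Theta\Big(\max\big\{\sqrt r,\ d^{\frac1{2K-2}}\big\}\,\varepsilon^{-\frac1{K-1}}\Big).$$

*Remark 2.* The ridge assumption printed in Mahajan et al. (2025) bounds $\phi_k^{(j)}$ for $1\le j\le K-1$. Their proof also uses a bound on $\phi_k^{(K)}$, in the lemma on the projected tensor norm. We state that bound explicitly and do not claim Theorem 2 without it. We do not need their bound on $\phi_k'$.

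**Proof overview.** Drive the algorithm and the stationary process by the same Brownian motion, and let $E_n=\widehat X(nh)-X(nh)$. On step $n$, the comparison path is

$$Y(t)=X(nh+t)+E_n.$$

It has the same starting point and the same noise as every Picard iterate. It also has the same time derivatives as $X$. Subtracting the equations gives

$$E_{n+1}=E_n+\int_0^h\big(b(X(nh+t)+E_n)-b(X(nh+t))\big)\,dt+\text{remainder}.$$

The first two terms form an Euler step for a dissipative drift. They shrink $E_n$ by a factor $1-\lambda h+O(h^2)$ in a suitable norm. The remainder is at most $Ch$ times the sum of $h\|E_n\|$, the Picard term $2^{-\nu}\sqrt d$, and the interpolation error along $Y$. Stationary moments bound this last error by $C(\Delta\sqrt d)^{K-1}$. Summing a geometric series finishes the proof.

## 5 Discussion

The recursion uses only three properties: the noise is additive, the drift is Lipschitz and dissipative in a quadratic norm, and $\mathcal I$ is a bounded linear operator. The signs of the quadrature weights play no role. This matters because equispaced rules of high order have negative weights, so the Hessian averages they produce need not be positive definite.

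We have not optimized the dependence of the constants on $K$ or on $L/m$. The translation argument also relies on derivative bounds that hold on all of $\mathbb R^d$. Bounds that hold only on average under $p^*$ would need a further argument.

## Appendix roadmap

Appendices A–C contain the whole proof of Theorem 1: the contraction norm, the error recursion and the interpolation bound. Appendix D adds the estimate needed for Theorem 2. Appendix E serves only to justify Remark 1.

## A Continuous-time contraction

**Lemma 3.** *Let Assumption 1 hold and let $\gamma>\sqrt L$. There are $\lambda>0$ and a positive definite $K\times K$ matrix $S_0$, depending only on $K,\gamma,m,L$, such that $S=S_0\otimes I_d$ satisfies*

$$\langle v,\,b(x+v)-b(x)\rangle_S\le-\lambda|v|_S^2\qquad\text{for all }x,v\in\mathbb R^{Kd}.$$

*Proof.* Write $\dot v:=b(x+v)-b(x)$ and $f:=\nabla U(x_1+v_1)-\nabla U(x_1)$. Then $f=Jv_1$, where $J=\int_0^1\nabla^2U(x_1+\tau v_1)\,d\tau$ is symmetric and $mI_d\preceq J\preceq LI_d$.

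Make the invertible change of variables

$$s_1=\gamma v_1+v_2+\dots+v_K,\qquad s_i=v_i+\dots+v_K\quad(2\le i\le K).$$

Define $\dot s$ from $\dot v$ in the same way, and put $s_{K+1}=0$. The sums of the rows of (1) telescope, because $v_{K+1}=-v_K$. This gives

$$\begin{aligned}
\dot s_1&=-f,\\
\dot s_2&=-f-\gamma v_2=-f+\gamma(s_3-s_2),\\
\dot s_i&=-\gamma(v_{i-1}+v_i)=\gamma(s_{i+1}-s_{i-1})\qquad(3\le i\le K).
\end{aligned}$$

In $\langle s,\dot s\rangle$, the terms $\gamma\langle s_i,s_{i+1}\rangle$ cancel. Since $f=J(s_1-s_2)/\gamma$ and $J$ is symmetric,

$$\begin{aligned}
\langle s,\dot s\rangle&=-\langle s_1+s_2,f\rangle-\gamma|s_2|^2\\
&=-\tfrac1\gamma\langle s_1,Js_1\rangle+\tfrac1\gamma\langle s_2,Js_2\rangle-\gamma|s_2|^2\le-c_0\big(|s_1|^2+|s_2|^2\big),
\end{aligned}\tag{6}$$

where $c_0=\min\{m,\gamma^2-L\}/\gamma>0$.

It remains to obtain dissipation in the other coordinates. The vector $w=(s_2,\dots,s_K)$ satisfies

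$$\dot w=\gamma Tw-(f,0,\dots,0).$$

Here $T$ is the $q\times q$ matrix, acting blockwise, whose nonzero entries are $T_{11}=-1$, $T_{i,i+1}=1$ and $T_{i+1,i}=-1$.

Suppose $Tz=\mu z$ with $0\ne z\in\mathbb C^q$. Then $\operatorname{Re}(\mu)|z|^2=\operatorname{Re}(z^*Tz)=-|z_1|^2$. If $z_1=0$, the successive rows of $Tz=\mu z$ force $z_2=\dots=z_q=0$, which is impossible. So every eigenvalue of $T$ has negative real part. Consequently

$$P=2\int_0^\infty e^{\tau T^\top}e^{\tau T}\,d\tau$$

is finite and positive definite, and $PT+T^\top P=-2I$. Young's inequality and $|f|\le L|s_1-s_2|/\gamma$ give

$$\langle w,P\dot w\rangle\le-\gamma|w|^2+|P|_{\rm op}|w||f|\le-\tfrac\gamma2|w|^2+C_0\big(|s_1|^2+|s_2|^2\big),\tag{7}$$

with $C_0=|P|_{\rm op}^2L^2/\gamma^3$.

Set $\delta=c_0/(2C_0)$ and define $S$ by $|v|_S^2=|s|^2+\delta\langle w,Pw\rangle$. Adding $\delta$ times (7) to (6),

$$\langle v,\dot v\rangle_S\le-\tfrac{c_0}2|s_1|^2-\tfrac{\delta\gamma}2|w|^2\le-\lambda|v|_S^2,\qquad \lambda:=\frac{\min\{c_0,\delta\gamma\}}{2(1+\delta|P|_{\rm op})}.\qquad\blacksquare$$

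## B Proof of main results

Take $S$ and $\lambda$ from Lemma 3, and define

$$\beta:=\big(|S|_{\rm op}|S^{-1}|_{\rm op}\big)^{1/2}\big(|A|_{\rm op}+\Gamma L\big),\qquad h_*:=\frac{\lambda}{13\beta^2}.$$

Both depend only on $K,\gamma,m,L$. In the $S$-norm, $A$ and $b$ are $\beta$-Lipschitz and $g$ is $(\beta/\Gamma)$-Lipschitz. Lemma 3 and Cauchy–Schwarz give $\lambda\le\beta$, so $\beta h_*\le1/13$.

For a random vector $a\in\mathbb R^d$ that is constant in time, put

$$G_a(t):=\nabla U(X_1(t)+a),\qquad R:=\sup_a\,\sup_{t\ge0}\,\big\|\mathcal I[G_a](t)-G_a(t)\big\|.$$

The vector $a$ may depend on $X$ and $B$ in any way.

### B.1 Proof of Theorems 1 and 2

Both theorems follow from the next statement.

**Theorem 4.** *Let Assumptions 1 and 2 hold, together with Assumption 3 or 4, and let $\gamma>\sqrt L$. Put $\Psi=d^{q/2}$ under Assumption 3 and $\Psi=r^{q/2}+\sqrt d$ under Assumption 4. For all $0<h\le h_*$ and all integers $N,M,\nu\ge1$,*

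$$W_2(\hat\pi^{(N)},\pi)\le C\Big(\sqrt d\,e^{-\lambda Nh/2}+\sqrt d\,2^{-\nu}+\Psi\,(h/M)^q\Big).\tag{8}$$

*In particular, there are constants $c_1,c_2$, with the same dependence as $C$, such that $W_2(\hat\pi^{(N)},\pi)\le\varepsilon$ whenever $\varepsilon\in(0,1)$ and*

$$N\ge\frac{c_1}h\log\frac{2d}{\varepsilon^2},\qquad M\ge c_2\,(\Psi/\varepsilon)^{1/q},\qquad \nu\ge q\log_2M.$$

*Proof.* Proposition 5 below gives (8) with $R$ in place of the last term. Lemma 6, or Lemma 7 in the ridge case, gives $R\le C\Psi\Delta^q$. This proves (8).

With the stated parameters and $\lambda c_1\ge1$, the first term in parentheses is at most $2^{-\lambda c_1/2}\varepsilon$. Since $\sqrt d\le\Psi$ and $2^{-\nu}\le M^{-q}$, the other two sum to at most $(1+h_*^q)c_2^{-q}\varepsilon$. Choosing $c_1$ and $c_2$ large enough completes the proof. $\blacksquare$

### B.2 Global error bound

**Proposition 5.** *Let Assumptions 1 and 2 hold, with $\gamma>\sqrt L$, $0<h\le h_*$ and $\nu\ge1$. Then*

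$$W_2(\hat\pi^{(N)},\pi)\le C\big(\sqrt d\,e^{-\lambda Nh/2}+\sqrt d\,2^{-\nu}+R\big).$$

*Proof.* Use the same Brownian motion in (2) and (4). Let $E_n=\widehat X(nh)-X(nh)$ and $R_S=|S|_{\rm op}^{1/2}R$. Fix a step $n$, and shift time so that it occupies $[0,h]$. Define

$$Y(t)=X(t)+E_n,\qquad Z_k(t)=\widehat X^{[k]}(t)-Y(t),\qquad u_k=\sup_{0\le t\le h}\|Z_k(t)\|_S.$$

Each $u_k$ is finite, by induction on $n$ and $k$ in (4), because $g$ is Lipschitz. Since $Z_0(t)=X(0)-X(t)$, the stationary moment bound (14) gives $u_0\le C\sqrt d$.

For $k\ge1$, subtract (2) from (5), and add and subtract $b(Y)=AY+g(Y)$. The noise cancels, leaving

$$Z_k(t)=\int_0^t\big(b(Y)-b(X)\big)\,d\tau+\int_0^t\xi_k\,d\tau,\tag{9}$$

where

$$\xi_k=AZ_k+\mathcal I\big[g(\widehat X^{[k-1]})-g(Y)\big]+\big(\mathcal I[g(Y)]-g(Y)\big).$$

We bound the middle term of $\xi_k$ by (3). The last term is at most $R_S$ in $\|\cdot\|_S$, because the only nonzero block of $g(Y)$ is $-G_a$, with $a$ the first block of $E_n$. Hence, for $0\le t<h$,

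$$\|\xi_k(t)\|_S\le\beta(u_k+u_{k-1})+R_S.\tag{10}$$

*Within the step.* Equations (9) and (10) give

$$u_k\le\beta h\big(\|E_n\|_S+u_k+u_{k-1}\big)+hR_S.$$

As $\beta h\le1/3$, this implies $u_k\le\frac12u_{k-1}+\frac32h(\beta\|E_n\|_S+R_S)$. Therefore

$$u_k\le2^{-k}u_0+3h\big(\beta\|E_n\|_S+R_S\big)\qquad(k\ge0).$$

Inserting this into (10) and using $6\beta h\le1$, we obtain

$$\|\xi_\nu(t)\|_S\le6\beta^2h\|E_n\|_S+3\beta\,2^{-\nu}u_0+2R_S.\tag{11}$$

*At the end of the step.* Since $Y-X\equiv E_n$, expanding the square and applying Lemma 3 gives, for every outcome,

$$\Big|E_n+\int_0^h\big(b(Y)-b(X)\big)\,d\tau\Big|_S^2\le(1-2\lambda h+\beta^2h^2)\,|E_n|_S^2.$$

Now $E_{n+1}=E_n+Z_\nu(h)$. Combining the last display with (9), (11) and $\sqrt{1+z}\le1+z/2$,

$$\begin{aligned}
\|E_{n+1}\|_S&\le\big(1-\lambda h+\tfrac{13}2\beta^2h^2\big)\|E_n\|_S+h\big(3\beta\,2^{-\nu}u_0+2R_S\big)\\
&\le\big(1-\tfrac12\lambda h\big)\|E_n\|_S+Ch\big(\sqrt d\,2^{-\nu}+R\big).
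\end{aligned}$$

The second line uses $h\le h_*$. By (14), $\|E_0\|_S\le C\sqrt d$. Summing the geometric series and using $W_2(\hat\pi^{(N)},\pi)\le\|E_N\|\le C\|E_N\|_S$ proves the claim. $\blacksquare$

## C Interpolation error

**Lemma 6.** *Under Assumptions 1–3, we have $\|G_a^{(q)}(t)\|\le Cd^{q/2}$ for all $t$ and all random $a$. Moreover, $R\le C\Delta^qd^{q/2}$.*

*Proof. Derivatives.* Fix a continuous sample path and a value of $a$, and let $\rho(t)=1+|X(t)|$. We show by induction on $j=1,\dots,q$ that the following derivatives exist and satisfy

$$|X_i^{(j)}|\le C\rho^j\quad(1\le i\le K-j),\qquad |G_a^{(j)}|\le C\rho^j,\tag{12}$$

with $C$ independent of $a$.

The equation for $X_i$ has no noise when $i\le K-1$. So $X_i'=b_i(X)$ is a fixed linear combination of $X_1,\dots,X_{i+1}$ and $G_0$.

For $j=1$, these functions are continuous and bounded by $C\rho$, since $|G_0|\le L|X_1|$. For $j\ge2$ and $i\le K-j$, the induction hypothesis says that their derivatives of order $j-1$ exist and are bounded by $C\rho^{j-1}$. In both cases the first bound in (12) follows.

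Because $K-j\ge1$, that bound applies to $X_1$. Faà di Bruno's formula gives

$$G_a^{(j)}=\sum_{\mathcal P}D^{\#\mathcal P}\nabla U(X_1+a)\big[X_1^{(\#I)}:I\in\mathcal P\big],\tag{13}$$

where $\mathcal P$ runs over the set partitions of $\{1,\dots,j\}$. The sizes $\#I$ add up to $j$, and Assumption 3 holds at every point. Each term is therefore at most $C\rho^j$, whatever the value of $a$. This completes the induction.

*Moments.* Assumptions 1 and 2 alone give $\langle x,\nabla H(x)\rangle\ge m_0|x|^2$, with $m_0=\min\{m,1\}$. The law $\pi$ has Gaussian tails. For each integer $p\ge1$, integration by parts therefore yields

$$m_0\,\mathbb E_\pi|x|^{2p}\le\mathbb E_\pi\big[|x|^{2p-2}\langle x,\nabla H(x)\rangle\big]=(Kd+2p-2)\,\mathbb E_\pi|x|^{2p-2}.$$

By induction and stationarity,

$$\mathbb E|X(t)|^{2p}\le Cd^p\qquad(1\le p\le q).\tag{14}$$

Together with (12), this proves $\|G_a^{(q)}(t)\|\le Cd^{q/2}$.

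*Remainder.* Consider a block starting at $t_0$. By (12), $G_a^{(q-1)}$ is Lipschitz on its closure. So $G_a$ equals a polynomial of degree less than $q$ plus the Taylor remainder

$$F(t)=\int_{t_0}^t\frac{(t-\tau)^{q-1}}{(q-1)!}\,G_a^{(q)}(\tau)\,d\tau.$$

Interpolation reproduces the polynomial, so $\mathcal I[G_a]-G_a=\mathcal I[F]-F$. Minkowski's inequality and (3) give

$$R\le(1+\Gamma)\,\frac{\Delta^q}{q!}\,\sup_{a,t}\|G_a^{(q)}(t)\|,\tag{15}$$

which proves the second assertion. $\blacksquare$

## D Ridge-separable case

**Lemma 7.** *Under Assumptions 1, 2 and 4, we have $R\le C\Delta^q(r^{q/2}+\sqrt d)$.*

*Proof.* We first check Assumption 3. The case $j=1$ is Assumption 1. For $2\le j\le q$ and unit vectors $v_1,\dots,v_j$,

$$D^j\nabla U(x)[v_1,\dots,v_j]=\Theta^\top y,\qquad y_k=\phi_k^{(j+1)}(\theta_k^\top x)\prod_{l=1}^j\theta_k^\top v_l.$$

Since $|y_k|\le L_\phi|\theta_k^\top v_1|$, we get $|\Theta^\top y|\le L_\phi\Lambda_\Theta$. So Assumption 3 holds and (15) applies.

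Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}\{\theta_1,\dots,\theta_r\}$, acting blockwise on $\mathbb R^{Kd}$. For $x\in\mathbb R^d$,

$$U(x)=U(\Pi x)+\tfrac\eta2|x-\Pi x|^2.$$

Thus both $\pi$ and the dynamics split into a part on $V$ and a part on $V^\perp$.

The process $\Pi X$ is the stationary solution of (2) for the potential $U|_V$. This potential satisfies Assumptions 1–3 in dimension at most $r$. Since $\Pi G_a=\nabla(U|_V)(\Pi X_1+\Pi a)$, Lemma 6 gives $\|\Pi G_a^{(q)}(t)\|\le Cr^{q/2}$.

If $V^\perp\neq\{0\}$, then $m\le\eta\le L$, and $X^\perp=(I-\Pi)X$ solves a linear equation. For $i\le K-1$, the derivative of $X_i^\perp$ is a linear combination of $X_1^\perp,\dots,X_{i+1}^\perp$. Differentiating $q$ times shows that $(I-\Pi)G_a^{(q)}=\eta\,(X_1^\perp)^{(q)}$ is a linear combination of $X_1^\perp,\dots,X_K^\perp$ with coefficients bounded by $C$. By (14), its root mean square is at most $C\sqrt d$.

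Inserting the two bounds into (15) proves the lemma. $\blacksquare$

## E Auxiliary lemma

In the notation of Mahajan et al. (2025, Appendix C.1), the friction threshold is

$$\gamma_0=2\sqrt{h_1L/\kappa}\,\max\big\{\sqrt{h_2h_5},\sqrt{h_4/\kappa}\big\}.$$

Its positive constants are defined through a matrix $\tilde Q$ of size $(K-1)d$ and trace $d$, and a matrix $\tilde N\succ0$ of the same size. Let $\tilde N_{11}$ be the upper-left $d\times d$ block of $\tilde N$. The condition defining $\kappa$, and the upper-left blocks of the conditions defining $h_1$ and $h_4$, read

$$\tilde N\tilde Q+\tilde Q^\top\tilde N\succeq2\kappa\tilde N,\qquad \tilde N_{11}^2\preceq h_1\tilde N_{11},\qquad I_d\preceq h_4\tilde N_{11}.$$

**Lemma 8.** *For every admissible choice of these constants, $\gamma_0\ge2(K-1)\sqrt L$.*

*Proof.* Multiply the first inequality by $\tilde N^{-1/2}$ on both sides and take traces. This gives $2d\ge2\kappa(K-1)d$, so $\kappa\le1/(K-1)$. The other two inequalities give $I_d\preceq h_4\tilde N_{11}\preceq h_1h_4I_d$, so $h_1h_4\ge1$. Hence

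$$\gamma_0\ge\frac{2\sqrt{h_1h_4L}}{\kappa}\ge2(K-1)\sqrt L.\qquad\blacksquare$$
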